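# Spirals and Spurs: The Nonsmooth Geometry of the Optimal Value Function of Pendulum Swing-up with Expensive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon pendulum swing-up when control is expensive, damping is correspondingly light, and the torque does not saturate. This regime has a small parameter $\varepsilon$. On any bounded range of energies, and for all sufficiently small $\varepsilon$, we determine the structure of the set where the optimal value function is nonsmooth. It is a tree. Its trunk separates the optimal basins and is a double *spiral*, as Han and Yang observed numerically, and we find the asymptotic equation of the spiral. The only other thing the tree can contain is a symmetric pair of *spurs*, which end at conjugate points inside the basins. The spurs are present for a set of $1/\varepsilon$ of density one and absent along a sequence $\varepsilon\to0$. When they are present, the value function is not $C^1$ inside a basin, and near some states it is not the minimum of two $C^1$ functions.

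## 1 Introduction

Swinging up a pendulum is a standard first test for a nonlinear control method. Many controllers pass it, including energy shaping (Åström and Furuta, 2000), but the optimal one is known mainly through computation. Han and Yang (2024) proved that the optimal value function has a kink at the bottom position. Their computations suggest much more: the kinks form spirals, the spirals separate the basins of the upright positions $2k\pi$, and the function is $C^1$ inside each basin. We decide how much of this picture is true when control is expensive.

**Problem Setup.** The pendulum obeys $ml^2\ddot\theta=mgl\sin\theta-b\dot\theta+u$ with $u\in\mathbb R$. For weights $q_1,q_2,r>0$, the optimal value function is
$$J^*=\inf_u\int_0^\infty\big(q_1\sin^2\theta+q_1(\cos\theta-1)^2+q_2\dot\theta^2+ru^2\big)\,dt .$$
Let $\omega=\sqrt{g/l}$, measure time in units of $1/\omega$, and set
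$$\varepsilon=\frac{\sqrt{q_1/r}}{mgl},\quad \kappa=\frac{\omega^2(q_2+rb^2)}{q_1},\quad \vartheta=\frac\theta2,\quad v=\frac{\dot\theta}{2\omega},\quad w=\frac{u-b\dot\theta}{2mgl\varepsilon}.$$
The state $x=(\vartheta,v)$ lies on the cylinder $(\mathbb R/\pi\mathbb Z)\times\mathbb R$. Consider the problem
$$\vartheta'=v,\quad v'=\sin\vartheta\cos\vartheta+\varepsilon w,\qquad V(x)=\inf_w\frac\varepsilon2\int_0^\infty(\sin^2\vartheta+\kappa v^2+w^2)\,dt.\tag{1}$$
The energy $E=v^2-\sin^2\vartheta$ satisfies $E'=2\varepsilon vw$ and tends to zero along trajectories of finite cost. Expanding $u^2$ therefore gives
$$J^*=\frac{8q_1}{\omega\varepsilon}V-4rbmgl\,E .$$
So $J^*$ and $V$ have the same optimal trajectories and the same singularities. The *nonsmooth set* $\Sigma$ is the closure of the set where $V$ is not differentiable.

The upright and bottom positions are $x_{\rm U}=(0,0)$ and $x_{\rm B}=(\pi/2,0)$. They are the only fixed points of the mirror symmetry $x\mapsto-x$. For $0<\vartheta<\pi$ we also use the coordinates $(y,v)$, where $y=-\cos\vartheta$, and we write $s=\sin\vartheta$. Put $\rho=\sqrt{1+E}=\sqrt{y^2+v^2}$ and $D_R=\{\rho\le R\}$. The free pendulum swings for $0<\rho<1$ and rotates for $\rho>1$.

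**Assumption 1 (Expensive Control).** The numbers $\kappa>0$ and $R>1$ are fixed, and $\varepsilon$ is sufficiently small in terms of them.

For example, we may let $r\to\infty$ with $b=0$, or with $rb^2$ fixed. All limits below are taken as $\varepsilon\to0$.

### 1.1 Related Work

**Pontryagin's Minimum Principle (PMP).** Optimal trajectories lie on the stable manifold of a Hamiltonian system. Lukes (1969) gives the local theory, and Sakamoto (2023) treats existence. Hauser and Osinga (2001), Osinga and Hauser (2006) and Holzhüter (2004) computed this manifold for pendulum models. The closest work is Han and Yang (2024). They represent $J^*$ as the minimum of the $2\pi$-translates of one $C^1$ function, give a conditional certificate of optimality, and locate the spirals numerically.

**Time-Optimal Synthesis.** Mason, Broucke and Piccoli (2007) study minimum-time swing-up. Ovseevich (2013) estimates the number of switchings in minimum-time damping with a small torque. For a weakly controlled system on the sphere, Mason, Salmoni, Boscain and Chitour (2008) prove that a "two-snakes" synthesis ends in a small region whose structure depends on a fractional part involving the control strength. Our rescaling at the bottom follows their idea. Their extremals are explicit products of rotations, whereas ours are not explicit and accumulate at a separatrix.

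**Cut Loci and Averaging.** Our topological argument adapts the description of cut loci on analytic surfaces by Myers (1935). Subanalyticity of value functions is a familiar tool (Trélat, 2000), as is averaging in optimal control (Chaplais, 1987). To locate $\Sigma$ we must compare costs more finely than first-order averaging does.

### 1.2 Contributions

Under Assumption 1, we prove that the spirals exist and find their equation (Theorem 1). We then determine the topology of $\Sigma$ and the number of optimal controls at every state of $D_R$ (Theorem 2). Finally, we show that $\Sigma$ usually has two extra branches, and we locate them (Theorem 3). The picture of Han and Yang is thus exact along a sequence $\varepsilon\to0$ and fails for most small $\varepsilon$ (Corollary 4).

**Limitations.** The threshold on $\varepsilon$ is not explicit. We make no claim about the numerical example of Han and Yang, where $\varepsilon\approx0.1$ and $\kappa\approx9.9$. Torque limits are covered only when they are inactive.

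## 2 Geometry of the Nonsmooth Set

### 2.1 The Spirals

Define
$$\begin{aligned}
|a|\le1:&\quad \lambda=\sqrt{1-a^2\sin^2\psi},&B(a)&=\int_0^\pi\frac{\cos^2\psi}{\lambda}\,d\psi,&I(a)&=\int_0^\pi\lambda\,d\psi+\kappa a^2B(a),\\
a\ge1:&\quad \lambda=\sqrt{a^2-\sin^2\psi},&B(a)&=\frac1{a^2}\int_0^\pi\lambda\,d\psi,&I(a)&=\int_0^\pi\frac{\cos^2\psi}{\lambda}\,d\psi+\kappa a^2B(a),
\end{aligned}$$
and
$$N(\rho)=\Big|\int_\rho^1\frac{da}{\sqrt{B(a)I(a)}}\Big| .$$
For $0<\rho<1$, define an angle $\varphi$ by $(y,v)=\rho(\sin\varphi,\cos\varphi)$. For $\rho>1$ and $v>0$, put $\varphi=\vartheta-\pi/2$.

**Theorem 1 (Spirals).** *Fix $\kappa>0$ and a compact interval $\mathcal J$ in $(0,1)$ or $(1,\infty)$. For small $\varepsilon$, within $\{\rho\in\mathcal J\}$ the set $\Sigma$ is exactly an analytic curve $\rho=f(\varphi)$ together with its mirror image. Here $\varphi$ ranges over an interval of negative real numbers, and uniformly*
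$$N(f(\varphi))=\frac{\varepsilon|\varphi|}{\pi}+o(1),\qquad |f(\varphi)-f(\varphi-\pi)|=\varepsilon\sqrt{(BI)(f(\varphi))}+o(\varepsilon).$$
*If $\mathcal J\subset(1,\infty)$, then $f'<0$. The jump of $\nabla V$ across the curve is $O(\varepsilon)$, and $V\to\big|\int_\rho^1\sqrt{I/B}\,da\big|$ on $\{\rho\in\mathcal J\}$.*

The proof is in Appendix E. An optimal trajectory makes about $N(\rho)/\varepsilon$ swings or revolutions. The spirals are where two consecutive numbers of them cost the same.

### 2.2 Global Structure

The next result includes the separatrix and both equilibria.

**Theorem 2 (The Nonsmooth Set Is a Tree).** *Under Assumption 1, $V$ is real analytic on $D_R\setminus\Sigma$, and $\Sigma\cap D_R$ is a tree consisting of*

1. *a* trunk *$\Gamma=-\Gamma$, which is a simple piecewise analytic arc through $x_{\rm B}$ joining the two boundary circles of $D_R$, and*
2. *either nothing else, or two mirror-image* spurs*, each an arc from a* junction *on $\Gamma$ to a* tip *at distance $O(\varepsilon)$ from $x_{\rm B}$.*

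*In $D_R$ there is exactly one optimal control off $\Sigma$ and at the tips. There are three at a junction, or four if both junctions are at $x_{\rm B}$. There are two at every other point of $\Sigma$.*

*In the $(\vartheta,v)$-plane, the lifts of $\Gamma$ cut $\{\rho\le R\}$ into* basins*. Each basin contains one upright position, and every optimal trajectory starting in the basin converges to it.*

The proof is in Appendix F. The main step is to show that at most two optimal trajectories start at conjugate points.

### 2.3 The Spurs

**Theorem 3 (Spurs).** *Under Assumption 1 there is an analytic function $\Phi(\varepsilon)$, with $d\Phi/d(1/\varepsilon)\to\pi N(0)$, such that the following hold.*

1. *Fix $\eta>0$. For small $\varepsilon$ with $|\cos\Phi|\ge\eta$, the spurs exist. They are within Hausdorff distance $o(\varepsilon)$ of the segments*
$$(y,v)=\pm\tfrac12\varepsilon X\,(1,1),\qquad|\sin\Phi|\le X\le1 .$$
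2. *The set of $1/\varepsilon$ for which the spurs exist has density one at infinity.*
3. *Along some sequence $\varepsilon\to0$ there are no spurs.*

The proof is in Appendix G. In physical variables the segments are, to leading order, $(\theta-\pi,\dot\theta)=\pm\varepsilon X(1,\omega)$.

The reason for the spurs is as follows. Near the bottom, the optimal control is almost a sinusoid of fixed amplitude, and only its phase remains to be chosen. Two phases tie along the whole segment $|X|\le1$, with initial controls $w\approx X\pm\sqrt{1-X^2}$. The spirals meet this segment at $X\approx\pm\sin\Phi$. The two ends left over are the spurs.

**Corollary 4 (Kinks Inside the Basins).** *Under Assumption 1, for a set of $1/\varepsilon$ of density one, $J^*$ is not $C^1$ in the interior of any basin. For these $\varepsilon$, it is not the minimum of two $C^1$ functions on any neighborhood of a junction.*

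Both optimal trajectories from an interior point of a spur reach the same upright position. Comparing the costs of different upright positions therefore cannot detect the spurs.

**Remark (Torque Limits).** Lemmas 6–8 below give $w=O(1)$ for optimal trajectories from $D_R$. Hence $|u|\le C\varepsilon mgl$ with $C=C(\kappa,R)$, and the results on $D_R$ hold under any torque limit at least this large.

## 3 Asymptotic Solution of Pontryagin's Minimum Principle

### 3.1 From the Upright Position to the Spirals

The Hamiltonian of (1) is
$$H=vP_\vartheta+\sin\vartheta\cos\vartheta\,P_v+\tfrac\varepsilon2(\sin^2\vartheta+\kappa v^2-P_v^2),\qquad w=-P_v .$$
Let $\Lambda\subset\{H=0\}$ be the stable manifold of $(x_{\rm U},0)$. It is an immersed analytic Lagrangian surface. The cost $\mathcal C$ of the forward orbit is analytic on $\Lambda$, with $d\mathcal C=P\cdot dx$. We call $(x,P)\in\Lambda$ a *minimizer* if $\mathcal C(x,P)=V(x)$. We call it *conjugate* if the projection of $\Lambda$ to the cylinder is singular there.

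**Lemma 5 (Minimizers).** *Fix $\varepsilon>0$. Optimal trajectories exist from every state, and all of them lift to $\Lambda$. The minimizers over $D_R$ form a compact subanalytic subset of $\Lambda$. The function $V$ is locally Lipschitz, analytic near $x_{\rm U}$, and differentiable exactly where the minimizer is unique. Every later point on the orbit of a minimizer is the only minimizer over its state.*

These facts are standard, and Appendix A proves them. If no minimizer over $x$ is conjugate, it follows that there are finitely many. Near $x$, the function $V$ is then the minimum of that many analytic functions with distinct gradients. If there are exactly two, $\Sigma$ is an analytic curve near $x$.

**The Last Swing.** We label orbits by the gain $\mu$ in the relation $w\approx\mu v$ on their final approach to $x_{\rm U}$. Put $\mu_*=\sqrt{1+\kappa}$.

**Lemma 6 (Last Swing).** *There are constants $0<\mu_0<\mu_*<M$ and orbits $\gamma_\mu\subset\Lambda$ whose last swing satisfies, on each interval $\delta\le\vartheta\le\pi-\delta$,*
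$$E=-2\varepsilon\mu(1+\cos\vartheta)+O(\varepsilon^2),\qquad P=-\tfrac\mu2\,dE+O(\varepsilon).\tag{2}$$
*These expansions hold holomorphically for bounded complex $\mu$ and small complex $\varepsilon$. Every minimizer satisfies one of the following.*

- *(a) It is not conjugate, and it has $E=O(\varepsilon)$ and $w=O(1)$.*
- *(b) Up to symmetry, it lies on some $\gamma_\mu$ with $\mu_0\le|\mu|\le M$, before the point $\vartheta=\pi/4$ of the last swing.*

The proof is in Appendix B.

**Reduced Equations.** For $\mu>0$ we use the angle of the *costate* as time. Unlike the angle of the state, it remains regular at the bottom. In the coordinates $(y,v)$,
$$H/s=vP_y-yP_v+\varepsilon(s^2+\kappa v^2-P_v^2)/(2s).$$
Let $e=(\sin\psi,\cos\psi)$ and $e^\perp=(\cos\psi,-\sin\psi)$. Write $P=-Ae$ and $(y,v)=ae+\beta e^\perp$. Then $H=0$ becomes
$$A\beta=-\varepsilon(s^2+\kappa v^2-A^2\cos^2\psi)/(2s).\tag{3}$$
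We write its small solution as $\beta=-\varepsilon K(\psi,a,A)/A$. At $\varepsilon=0$,
$$K=\big(\lambda^2+(\kappa a^2-A^2)\cos^2\psi\big)/(2\lambda).$$

For $\mu<0$ we put $a=\rho$, $\psi=\vartheta-\pi/2$ and $P=-A\,da+P_\psi d\psi$. Then $H=0$ becomes $P_\psi=-\varepsilon K$, where now
$$K=\big(\cos^2\psi+(\kappa-A^2/a^2)\lambda^2\big)/(2\lambda).$$

In both cases $K$ is $\pi$-periodic in $\psi$, and $P\cdot dx=-A\,da-\varepsilon K\,d\psi$. Hence $\gamma_\mu$ is continued backward by solving, for $\psi\le0$,
$$\frac{da}{d\psi}=-\varepsilon K_A,\qquad\frac{dA}{d\psi}=\varepsilon K_a,\qquad\frac{d\mathcal C}{d\psi}=-\varepsilon(K-AK_A).\tag{4}$$
By (2), the data at $\psi=0$ are $a=1-\varepsilon\mu+O(\varepsilon^2)$ and $A=\mu+O(\varepsilon)$. The cost there is $O(\varepsilon)$.

**Averaging.** At $\varepsilon=0$, the integral of $K$ over a period is $\bar K=(I-A^2B)/2$. In the slow time $\tau=-\varepsilon\psi/\pi$, the averaged equations are $da/d\tau=-AB$ and $dA/d\tau=-\bar K_a$. They conserve $\bar K$. Since $B(1)=2$ and $I(1)=2\mu_*^2$, the solution $(\bar a,\bar A)(\tau,\mu)$ issuing from $(1,\mu)$ satisfies
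$$\bar K=\mu_*^2-\mu^2,\qquad\tau=\Big|\int_{\bar a}^1\frac{da}{\sqrt{B\,(I+2\mu^2-2\mu_*^2)}}\Big|.\tag{5}$$
In particular $\partial_\mu\bar a<0$ for $\tau>0$. Put $\rho_*(\tau)=\bar a(\tau,\pm\mu_*)$ and $S(\psi)=1+\int_\psi^0|\cos|$.

**Lemma 7 (Averaging from the Separatrix).**

1. *There is $t_0>0$ such that, for $\mu_0\le|\mu|\le M$ and $t=\varepsilon S\le t_0$,*
$$1-a=\mu t\,(1+O(\sqrt t)),\quad A=\mu+O(\sqrt t),\quad\partial_\mu a=-t\,(1+O(\sqrt t)),\quad\partial_\mu A=O(1).$$
2. *Let $\tau_{\max}$ be slightly larger than $N(0)$ for $\mu>0$, and arbitrary for $\mu<0$. For $\mu$ in a fixed neighborhood of $\pm\mu_*$, uniformly on $[0,\tau_{\max}]$,*
$$(a,A)\to(\bar a,\bar A),\qquad\mathcal C\to\tfrac12\int_0^\tau(I+\bar A^2B)\,d\tau .$$
*For $\tau$ bounded away from zero, the convergence of $(a,A)$ persists for complex $\mu$ near $\pm\mu_*$ and with $\varepsilon$ replaced by $\nu\varepsilon$, for complex $\nu$ near $1$. The limit is then $(\bar a,\bar A)(\nu\tau,\mu)$.*

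The proof is in Appendix C. Complex parameters let us obtain derivative estimates from Cauchy's inequality.

**Ties.** Let $\tau$ range over a compact subinterval of $(0,\tau_{\max})$. By Lemma 7 we can invert $\mu\mapsto a$ on a fixed complex neighborhood of $\rho_*(\tau)$. So $(a,\psi)$ are coordinates on this part of $\Lambda$. The cost becomes a function $G(a,\psi)$ with
$$G_a=-A,\qquad G_\psi=-\varepsilon K.\tag{6}$$
Solving (4) for imaginary times extends $A$ and $G$ holomorphically to a fixed strip in $\psi$.

The cost of one more swing is $\varepsilon\Delta$, where
$$\Delta(a,\psi)=\frac{G(a,\psi-\pi)-G(a,\psi)}\varepsilon=\int_{\psi-\pi}^\psi K(\sigma,a,A(a,\sigma))\,d\sigma=\mu_*^2-\bar\mu(a,\tau)^2+o(1).\tag{7}$$
Here $\bar\mu(\cdot,\tau)$ is the inverse of $\bar a(\tau,\cdot)$. The convergence is holomorphic, so $\Delta_a$ is bounded away from zero and has the sign of $\mu$. Thus $\Delta(\cdot,\psi)$ has a unique zero $\alpha(\psi)=\rho_*(\tau)+o(1)$.

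Put $A_0=A(a,\psi)$ and $A_1=A(a,\psi-\pi)$. By (6),
$$\varepsilon\Delta_a=A_0-A_1,\qquad\Delta_\psi=K(\psi,a,A_0)-K(\psi,a,A_1)=\varepsilon\Delta_a\,(K_A+o(1)).\tag{8}$$
Consequently
$$\alpha'=-\varepsilon(K_A+o(1)),\qquad\alpha(\psi)-\alpha(\psi-\pi)=\operatorname{sgn}(\mu)\,\varepsilon\sqrt{BI}+o(\varepsilon).\tag{9}$$

For $\mu>0$, fix $x=(y,v)$ and consider the function
$$\psi\mapsto G(x\cdot e(\psi),\psi).\tag{10}$$
Its derivative is $-A\,x\cdot e^\perp-\varepsilon K$. Its critical points are therefore exactly the points over $x$ in this part of $\Lambda$, and its critical values are their costs. Degenerate critical points correspond to conjugate points.

**Lemma 8 (Selection).** *Every minimizer of type (b) over $D_R$ lies, up to symmetry, in one of the two ranges of Lemma 7. It can be conjugate only if $\rho=O(\varepsilon)$. If $|\rho-1|$ is bounded away from zero, then $|\mu|=\mu_*+o(1)$, $a=\rho+O(\varepsilon)$ and $\tau=N(\rho)+o(1)$. Optimal trajectories starting in $D_R$ remain in $D_R$.*

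The proof is in Appendix C.

### 3.2 The Bottom Position

Take $\mu>0$ and write $(y,v)=\varepsilon\xi$, with $\xi$ in a fixed bounded set. For integers $n$ with $\varepsilon n$ near $N(0)$, define
$$h_n(\psi;\xi)=\varepsilon^{-1}G\big(\varepsilon\xi\cdot e(\psi),\psi-n\pi\big),\qquad d_n=(h_{n+1}-h_n)/\varepsilon .$$
Odd $n$ account for the mirror images of the orbits. We identify $(n,\psi)$ with $(n+2,\psi+2\pi)$ and keep $\psi$ bounded. By (7) and (9), an index $n$ minimizes $h_n(\psi;\xi)$ exactly when
$$\alpha(\psi-n\pi)\le\varepsilon\,\xi\cdot e(\psi)\le\alpha(\psi-n\pi+\pi).\tag{11}$$
Only boundedly many consecutive indices can satisfy (11). We consider only these and their neighbors.

**Lemma 9 (Limit at the Bottom).** *The minimizers over $\varepsilon\xi$ correspond to the global minimizers $(n,\psi)$ of $h_n(\psi;\xi)$. After a common constant is subtracted, the $h_n$ converge with all derivatives to*
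$$h=\tfrac12\sin^2\chi-X\sin\chi-Y\cos\chi,\qquad\chi=\psi+\tfrac\pi4,\quad X=\xi_1+\xi_2,\quad Y=\xi_2-\xi_1 .$$
*The $d_n$ are bounded with all derivatives. For a constant $k_0>0$,*
$$d_n=k_0\big(\xi\cdot e-\alpha(\psi-n\pi)/\varepsilon\big)+o(1),\qquad\partial_\psi d_n=k_0\big(\xi\cdot e^\perp-\sqrt2\cos^2\psi\big)+o(1).\tag{12}$$

**Lemma 10 (Conjugate Minimizers).** *Over $D_R$ there are either no conjugate minimizers or exactly two, which are mirror images. If a conjugate minimizer is the only minimizer over its state, then near that state $\Sigma$ is an arc ending there.*

Both lemmas are proved in Appendix D.

## 4 Conclusion

With expensive control, light damping and no active saturation, the nonsmooth set on a bounded energy range is a spiral trunk with at most two spurs. The spirals mark changes in the number of swings. The spurs mark changes in the phase of the first push, and they are present for most values of the control weight. An explicit threshold for $\varepsilon$ and the corresponding description under active saturation are not obtained here.

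## Appendix

Constants $c,C>0$ do not depend on $\varepsilon$. We use four standard results.

- **(T1)** The local stable manifold of a hyperbolic equilibrium of an analytic vector field is analytic, jointly with analytic parameters.
- **(T2)** Suppose a slow, periodically forced system is smooth near a solution of its averaged system on a compact interval of slow time. Then its solutions converge uniformly to that solution if their initial data converge to its initial data (Sanders, Verhulst and Murdock, 2007).
- **(T3)** Sets defined from analytic functions on compact analytic domains by inequalities, Boolean operations and projections are subanalytic, as are their closures. A compact subanalytic subset of a surface with empty interior is a finite graph (Bierstone and Milman, 1988).
- **(T4)** Suppose $h(\psi;\xi)$, $\xi\in\mathbb R^2$, satisfies $h_\psi=h_{\psi\psi}=h_{\psi\psi\psi}=0<h_{\psi\psi\psi\psi}$ at a point where $\xi\mapsto(h_\psi,h_{\psi\psi})$ is a local diffeomorphism. Up to adding a function of $\xi$, the family is locally equivalent to $\psi^4+\xi_1\psi^2+\xi_2\psi$. The equivalence is stable under $C^\infty$-small perturbations (Arnold, Gusein-Zade and Varchenko, 1985).

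## A Proof of Lemma 5

Steering $\vartheta$ to zero along a cubic polynomial shows that $V$ is locally bounded and tends to zero at $x_{\rm U}$. A minimizing sequence of controls has a weakly convergent subsequence in $L^2$. The states converge locally uniformly, and the limit is optimal.

Since $w$ is determined by $\vartheta$ and $\vartheta''$, we may vary $\vartheta$ freely. The Euler–Lagrange equation is
$$w''=w\cos2\vartheta+\varepsilon(\kappa v'-\sin\vartheta\cos\vartheta).$$
With $P=(w'-\varepsilon\kappa v,-w)$, this is the Hamiltonian system. Together with (1), it bounds the $H^1(t,\infty)$ norms of $\sin\vartheta$, $v$ and $P$ by $C_\varepsilon V(x(t))^{1/2}$. So the lift converges to $(x_{\rm U},0)$. It lies in the local stable manifold, an analytic graph over $x$, as soon as $V(x(t))$ is small.

Near $x_{\rm U}$ this happens at once. In general it happens after a locally uniformly bounded time, because the running cost is bounded below away from $x_{\rm U}$. Over a compact set, $V(x)$ is therefore the minimum of $\mathcal C$ over the fibre of $x$ in a fixed compact analytic disc in $\Lambda$. This gives subanalyticity.

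Given a minimizer $(x,P)$ and a nearby state $\tilde x$, add to $\vartheta$ on $[0,1]$ the cubic with initial data $\tilde x-x$ and zero final data. The resulting cost is smooth in $\tilde x$. It touches $V$ from above at $x$, has gradient $P$ there, and has locally uniformly bounded second derivatives. Thus $V$ is locally semiconcave and Lipschitz, and limits of minimizers are minimizers. If $V$ is differentiable at $x$, then $P=\nabla V(x)$ is unique. Conversely, if $P$ is unique, then $V$ has only one limiting gradient at $x$, and semiconcavity makes it differentiable there.

Finally, follow an optimal trajectory for a positive time and continue with any optimal trajectory. The result is optimal, so it lifts to a Hamiltonian orbit. It is therefore determined by its first part. ∎

## B Proof of Lemma 6

**An upper bound.** We claim that for $E\ge-1/2$,
$$V\le\tfrac12\mu_*|E|+C\max(-E,0)^{3/2}+C\varepsilon.\tag{13}$$
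Use the energy-shaping control $w=-\operatorname{sgn}(E)\mu_*v$ for as long as $E\ne0$, and then $w=0$. The second stage costs at most $\varepsilon\mu_*^2$. In the first stage $|E|'=-2\varepsilon\mu_*v^2$, and the running cost is $\varepsilon\mu_*^2v^2-\varepsilon E/2$. Its first term integrates to at most $\mu_*|E(0)|/2$.

Its second term matters only if $E<0$. In that case $s\ge|\cos\varphi|$, and
$$\varphi'=s-\varepsilon\mu_*\sin\varphi\cos\varphi\in[s/2,2],\qquad(\log\rho)'=\varepsilon\mu_*\cos^2\varphi .$$
So the total change of $\varphi$ is at most $C(1+|E(0)|/\varepsilon)$. Since $|E|\le s^2$, we have $|E|\,dt\le2|E(0)|^{1/2}d\varphi$. This proves (13).

**The terminal ellipse.** In the variable $p=\varepsilon P$, the Hamiltonian system is analytic in $\varepsilon^2$. At $\varepsilon=0$ its equilibrium is still hyperbolic, with stable subspace $p=d(v+\vartheta)^2$. By (T1), the local stable manifold is a graph $p=dU$ over a small forward-invariant ellipse $\mathcal L$ independent of $\varepsilon$. Here $U=\varepsilon\mathcal C$ is analytic in $(x,\varepsilon^2)$.

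Put $z=v+\sin\vartheta$, for $\vartheta$ near $0$. At $\varepsilon=0$ the curve $z=0$, $p=0$ lies in the stable manifold. Hence
$$U=z^2(1+O(|x|))+O(\varepsilon^2|x|^2).\tag{14}$$
A minimizer in this graph has $U=\varepsilon V$. Since $E=z(v-\sin\vartheta)$, (13) and (14) give $z^2\le C\varepsilon(|z|+\varepsilon)$. Thus $z$ and $p$ are $O(\varepsilon)$, and the minimizer is of type (a).

The orbit of any other minimizer enters this graph over $\partial\mathcal L$. Up to symmetry, it is therefore $O(\varepsilon)$-close to the separatrix $v=\sin\vartheta$, $p=0$ on each interval $\delta\le\vartheta\le\pi-\delta$.

**The family.** Linearize along this separatrix at $\varepsilon=0$, using $\vartheta$ as the independent variable. The adjoint equation and $H=0$ force $p=-\frac\sigma2dE$ for a constant $\sigma$. Then $dE/d\vartheta=2\sigma\sin\vartheta$, so $E=-2\sigma(1+\cos\vartheta)$ on the tangent space of the stable manifold. Nearby orbits of $\Lambda$ are thus parametrized analytically by $\sigma=-E|_{\vartheta=\pi/2}/2$ and $\varepsilon^2$.

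Setting $\sigma=\varepsilon\mu$ gives (2), and orbits of minimizers have $|\mu|\le M$ for some $M$. By Cauchy's inequality $\partial_\mu E\ne0$. So minimizers with $\delta\le\vartheta\le\pi-\delta$ on the last swing are of type (a).

**Small gains.** It remains to treat the earlier points of $\gamma_\mu$ for small $|\mu|$. Followed backward, this orbit returns to a neighborhood of $x_{\rm U}$ with $z>0$. Use the coordinates $(z,E)$ there, and write $P=Z\,dz+\Pi\,dE$. Then $2v=z+E/z$, $2\sin\vartheta=z-E/z$, and $H=0$ reads
$$Z=-\frac{\varepsilon}{2z\cos\vartheta}\big(\sin^2\vartheta+\kappa v^2-(Z+2v\Pi)^2\big).$$
Fix a small $\delta$. Let $\varepsilon/4\le z\le\delta$, and let $(E,\Pi)$ lie in the complex polydisc $|E|\le\delta\varepsilon/4$, $|\Pi|\le1$. By contraction, the equation has a small holomorphic solution with
$$|Z|\le C\varepsilon\,(z+\delta^2\varepsilon^2z^{-3}).$$
The integral of this bound over $z$ is at most $C\varepsilon\delta^2$. These constants do not depend on $\delta$.

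Orbits satisfy $dE/dz=-Z_\Pi$ and $d\Pi/dz=Z_E$. Within the polydisc of half the size, Cauchy's inequality shows that $E$ changes by at most $C\varepsilon\delta^2$ and $\Pi$ by at most $C\delta$. By (2), for complex $|\mu|\le\delta/100$ the orbit therefore stays in that polydisc from $z=\delta$ down to $z=\varepsilon/4$. Cauchy's inequality in $\mu$ now gives
$$\partial_\mu E=-\varepsilon\,(4+O(\delta)+o(1))\neq0\qquad\text{for }|\mu|\le\mu_0:=\delta/200 .$$
Minimizers on this part of the orbit are therefore of type (a).

At $z=\varepsilon/4$, (14) gives $V\le U/\varepsilon\le\varepsilon(1/8+C\delta^2)$. The last swing alone costs more than $\varepsilon/2$. So this point is not a minimizer, and neither is any earlier point. ∎

## C Proofs of Lemmas 7 and 8

### C.1 Estimates at the Separatrix

Let $\psi$ be real. Let $a$ be complex and near $1$, in the sector $|\arg(\pm(1-a))|\le\pi/4$, where $\pm$ is the sign of $\mu$. Let $A$ be bounded and bounded away from zero. Then
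$$|\lambda|^2\asymp\cos^2\psi+|1-a|,\qquad\lambda=|\cos\psi|+O(|1-a|^{1/2}).$$
In particular $\zeta=\cos\psi/\lambda$ is bounded. In (3), substitute $\beta=\varepsilon\lambda\hat\beta$. This gives
$$s^2/\lambda^2=1-2\varepsilon\hat\beta a\zeta\sin\psi-\varepsilon^2\hat\beta^2\cos^2\psi,\qquad v/\lambda=a\zeta-\varepsilon\hat\beta\sin\psi .$$
So (3), divided by $\varepsilon\lambda$, is uniformly solvable for $\hat\beta$ by the implicit function theorem. Thus $K=\lambda\hat K(\psi,a,A,\zeta,\varepsilon)$, where $\hat K$ is holomorphic with bounded derivatives. For $\mu<0$ this form is explicit. Since $\lambda_a=O(1/|\lambda|)$ and $\lambda_\psi=O(1)$, we obtain
$$K=\tfrac12(\mu_*^2-A^2)|\cos\psi|+O(|1-a|^{1/2}+|\varepsilon|),\quad K_a=O(|1-a|^{-1/2}),\quad K_\psi=O(1).\tag{15}$$
The first estimate may be differentiated in $A$.

### C.2 Proof of Lemma 7

Let $\mu$ range over a thin complex neighborhood of $\pm[\mu_0,M]$, and let $\arg\varepsilon$ be small. Put $t=|\varepsilon|S$, and note that $S\asymp1+|\psi|$. Suppose that on $[\psi,0]$ both $(1-a)/(\varepsilon\mu S)$ and $A/\mu$ are within $1/10$ of $1$. Then (15) applies. Integrating (4) gives
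$$|A-\mu|\le C|\varepsilon|+C|\varepsilon|\int_\psi^0(|\varepsilon|S)^{-1/2}\le C\sqrt t,\qquad1-a=\varepsilon\mu S+O(t^{3/2}).$$
For $t\le t_0$ small, these bounds improve the supposition, so they hold throughout. Cauchy's inequality gives the derivatives in part 1.

For real parameters, these bounds make $(a,A)$ equicontinuous in $\tau$ on some interval $[0,\tau_0]$. By (T2), every subsequential limit solves the averaged equations for $\tau>0$. It tends to $(1,\mu)$ as $\tau\to0$, and $\bar K$ is continuous there. So it is the solution (5).

At a small fixed $\tau_1\le\tau_0$, the pair $(a,A)$ is bounded and holomorphic in $(\mu,\nu)$, and it converges for real values. By Vitali's theorem it converges on a complex neighborhood. On $[\tau_1,\tau_{\max}]$ the function $K$ is holomorphic near the averaged solution with gain $\pm\mu_*$. After shrinking the neighborhood, (T2) applies uniformly. Averaging the last equation in (4) gives the limit of $\mathcal C$. ∎

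### C.3 Proof of Lemma 8

**The gain.** Suppose a minimizer of type (b) lies at or before the point $S=S_1$, where $S_1$ is a large constant. That point is then also a minimizer. By (4), (15) and Lemma 7, there
$$|E|=2\varepsilon|\mu|S_1+o(\varepsilon),\qquad\mathcal C\ge\tfrac\varepsilon2(\mu^2+\mu_*^2)(S_1-1)+o(\varepsilon).$$
Comparison with (13) gives
$$S_1(|\mu|-\mu_*)^2\le C+o(1),\tag{16}$$
with $C$ independent of $S_1$. For large $S_1$, the gain is therefore in the range of Lemma 7(2). Moreover, $|\mu|\to\mu_*$ whenever $S\to\infty$.

**The length of the orbit.** For $\mu<0$, choose $\tau_{\max}$ so large that $\rho>R$ and $\mathcal C>\mu_*R^2$ there. An optimal trajectory from $D_R$ that reached this point would first cross $\rho=R$. But there $V<\mu_*R^2$ by (13). So $\tau<\tau_{\max}$. In this range $\rho$ decreases forward in time by (4), so the trajectory stays in $D_R$.

For $\mu>0$, suppose a minimizer with $\tau\le\tau_{\max}$ has $a=-L\varepsilon$, where $L$ is a large constant. By (16) it lies in the domain of $G$. Consider (10) on $[\psi,\psi+2\pi]$. By (6) and $\beta=O(\varepsilon)$, its midpoint value is below both endpoint values by at least $(cL-C)\varepsilon$. It thus has a critical point of smaller cost, which is a contradiction. Hence minimizers have $a>-L\varepsilon$, and so $\tau<\tau_{\max}$. Their trajectories have $\rho\le1+O(\varepsilon)$.

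The stated asymptotics of $\mu$, $a$ and $\tau$ now follow from (16), Lemma 7 and $\beta=O(\varepsilon)$.

**Conjugate points.** In both ranges of Lemma 7, $\partial_\mu a\le-c\varepsilon$. This excludes conjugate points for $\mu<0$. For $\mu>0$, regard $a$ and $\beta=-\varepsilon K/A$ as functions of $(\mu,\psi)$. By (4), (15) and Lemma 7, the quantities $\beta,\beta_\mu,\beta_\psi,a_\psi$ are all $O(\varepsilon)$. Up to sign, the Jacobian of $(\mu,\psi)\mapsto ae+\beta e^\perp$ is
$$a_\mu(a+\beta_\psi)-\beta_\mu(a_\psi-\beta)=a_\mu\,(a+O(\varepsilon)).$$
It can vanish only if $a=O(\varepsilon)$, and then $\rho=O(\varepsilon)$. ∎

## D Proofs of Lemmas 9 and 10

### D.1 Proof of Lemma 9

Consider $G(\pm\varepsilon\xi\cdot e(\psi),\psi)$ as $\tau$ ranges over a small fixed interval around $N(0)$. It equals $G(0,\psi)+O(\varepsilon)$. By (5), the limit of $\Delta(0,\psi)$ in (7) is negative for $\tau<N(0)$ and positive for $\tau>N(0)$. So the endpoint values exceed the minimum by a fixed amount.

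The minimum is therefore a critical value, and hence the cost of a trajectory from $\varepsilon\xi$. By Lemma 8, all minimizers over $\varepsilon\xi$ are among the critical points in this interval. This proves the correspondence.

For $a=O(\varepsilon)$ and $\tau\to N(0)$, we have $A\to\sqrt{I(0)/B(0)}=\sqrt2$. Hence $K\to-\frac12\cos2\psi$ and $K_A\to-\sqrt2\cos^2\psi$, uniformly on complex neighborhoods. By (6), each $h_n$ converges, up to a constant, to
$$-\sqrt2\,\xi\cdot e(\psi)+\tfrac14\sin2\psi=h-\tfrac14 .$$
Next, $d_n=\varepsilon^{-1}\Delta(\varepsilon\xi\cdot e,\psi-n\pi)$, and $\alpha(\psi-n\pi)=O(\varepsilon)$ by (9) and (11). Let $k_0>0$ be the limit of $\Delta_a$. Then (8) gives (12), and it bounds $d_n$ on complex neighborhoods. In particular the $h_n$ differ by $O(\varepsilon)$, so one constant serves for all of them. ∎

### D.2 Proof of Lemma 10

**The limit problem.** If $Y\ne0$, a minimizer of $h$ has $Y\cos\chi>0$, and $\sigma=\sin\chi$ minimizes the strongly convex function $\frac12\sigma^2-X\sigma-|Y|\sqrt{1-\sigma^2}$. So the minimizer is unique and nondegenerate. If $Y=0$, there are two nondegenerate minimizers for $|X|<1$, given by $\sin\chi=X$, and one for $|X|>1$.

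The only degenerate minimizers are thus $(\chi,X,Y)=(\pi/2,1,0)$ and its mirror image. With $\sigma=\chi-\pi/2$, near this point we have, to first order,
$$(h_\psi,h_{\psi\psi},h_{\psi\psi\psi})=(Y,\;X-1,\;3\sigma-Y).$$
By the implicit function theorem, the first three $\psi$-derivatives of $h_n$ vanish at exactly one nearby point $Q_n=(\psi_n,\xi^{(n)})$. Since $h_{n+1}-h_n=\varepsilon d_n$, we have $Q_{n+1}-Q_n=O(\varepsilon)$.

At a degenerate minimum all three derivatives vanish. By Lemmas 8 and 9, every conjugate minimizer is therefore some $Q_n$ or its mirror image. The last assertion of Lemma 10 follows from (T4).

**Only one index.** We claim that
$$d_n(Q_n)=O(\varepsilon)\quad\Longrightarrow\quad\text{neither }Q_n\text{ nor }Q_{n+1}\text{ is a minimizer.}\tag{17}$$
At the limit point, $\psi=\pi/4$ and $\xi\cdot e^\perp=0$. So (12) gives $\partial_\psi d_n\le-c$ nearby, and
$$h_{n+1}(\psi_n+\sqrt\varepsilon;\xi^{(n)})-h_n(Q_n)\le C\varepsilon^2+\varepsilon(C\varepsilon-c\sqrt\varepsilon)<0 .$$
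Thus $Q_n$ is not a minimizer. Also $d_n(Q_{n+1})=O(\varepsilon)$. Exchanging the two indices and moving by $-\sqrt\varepsilon$ excludes $Q_{n+1}$. This proves (17).

Suppose that $Q_n$ and $Q_j$ are both minimizers, with $n<j$. Then (9) and (11) force $j=n+1$. Minimality gives $d_n(Q_n)\ge0\ge d_n(Q_{n+1})$. Hence $d_n(Q_n)=O(\varepsilon)$, which contradicts (17). ∎

## E Proof of Theorem 1

Choose $R>1$ beyond $\mathcal J$. For $\rho>1$ put $W=G$. For $\rho<1$ take $x=\rho e(\varphi)$. The function (10) has a unique critical point near $\varphi$, at $\psi=\varphi+\sigma$ with $\sigma=O(\varepsilon)$. By (6), for such $\sigma$,
$$G(\rho\cos\sigma,\varphi+\sigma)=G(\rho,\varphi)+\tfrac12A\rho\sigma^2-\varepsilon K\sigma+O(\varepsilon^3).$$
So the critical value is
$$W(\rho,\varphi)=G(\rho,\varphi)-\varepsilon^2K^2/(2A\rho)+O(\varepsilon^3),$$
uniformly on a complex neighborhood. The coefficient of $\varepsilon^2$ changes by $o(1)$ under $\varphi\mapsto\varphi-\pi$. In both cases, therefore,
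$$\varepsilon^{-1}\big(W(\rho,\varphi-\pi)-W(\rho,\varphi)\big)=\Delta(\rho,\varphi)+o(\varepsilon).\tag{18}$$
This expression is strictly monotone in $\rho$. Its zero is an analytic function $f(\varphi)=\alpha(\varphi)+o(\varepsilon)$. The two asymptotic formulas follow from (5) and (9). For $\rho>1$ we have $f=\alpha$ and $K_A\ge c$, so $f'<0$.

By Lemma 8, no minimizer here is conjugate, and $V=\min_nW(\rho,\varphi-n\pi)$. The minimum is over those $n$ for which the slow time is near $N(\rho)$. By (9), $f(\varphi-n\pi)$ is strictly monotone in $n$. By (18), the sequence $W(\rho,\varphi-n\pi)$ then decreases strictly and afterwards increases strictly. It has two minimal terms exactly when $\rho=f(\varphi-n\pi)$ for some $n$. This identifies $\Sigma$.

Cauchy's inequality applied to (18) bounds the jump of $\nabla V$. The limit of $V$ follows from Lemma 7, because $\bar A^2B=I$ when $|\mu|=\mu_*$. ∎

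## F Proof of Theorem 2

**A finite graph.** By Lemma 5, the states with several minimizers form a subanalytic null set. So $\Sigma\cap D_R$ is a finite graph by (T3). A state whose minimizer is unique and not conjugate has a neighborhood where $V$ is analytic. By Lemma 10, a state whose minimizer is unique and conjugate is a leaf of the graph. We call such a state a tip. There are zero or two tips, and they have $\rho=O(\varepsilon)$.

**Degrees.** Let an interior state $x$ have $j\ge2$ minimizers. The number $j$ is finite, because nonconjugate minimizers and the points $Q_n$ are isolated in their fibres.

The edges at $x$ cut a small punctured disc into sectors. On each sector the minimizer is unique and continuous, so it stays near one of the $j$ minimizers over $x$. Each of these occurs on some sector, namely along its own trajectory, by Lemma 5. Hence the degree of $x$ is at least $j$.

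By Theorem 1, $\Sigma$ crosses each boundary circle once and transversally. So the graph has no isolated points, and its leaves are these two crossings and the tips.

**No cycles.** A cycle would separate some nonempty open set from $x_{\rm U}$. Every optimal trajectory from that set would meet the cycle at a positive time. By Lemma 5, the meeting point has a unique minimizer and is therefore a tip. But a leaf does not lie on a cycle.

**Connectedness.** No optimal trajectory from $x_{\rm B}$ is its own mirror image, so $x_{\rm B}\in\Sigma$. Its component is symmetric. Every component has at least two leaves, and there are at most four leaves. A second component would thus be a symmetric arc. It would contain a fixed point of the symmetry other than $x_{\rm B}$. This is impossible, since $x_{\rm U}\notin\Sigma$.

So the graph is a tree. The arc $\Gamma$ joining its two boundary leaves is symmetric, and hence contains $x_{\rm B}$. The spurs are the arcs joining the tips to $\Gamma$. They can meet only at $x_{\rm B}$, because the point where they merged would be fixed by the symmetry.

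**Counting.** A point of degree two has exactly two minimizers. If spurs exist, the only conjugate minimizers are at the tips. A junction then has at least three minimizers, since two would give an analytic curve. Its degree is three, or four at $x_{\rm B}$, where the number of minimizers is even by symmetry. This gives the stated counts.

Finally, the lifts of $\Gamma$ cut the lifted strip into translates of one region, each containing one lift of $x_{\rm U}$. Optimal trajectories stay in $D_R$ by Lemma 8. They avoid $\Gamma$ at positive times by Lemma 5. ∎

## G Proofs of Theorem 3 and Corollary 4

**The phase.** For $\mu>0$, set
$$F(\psi)=\frac{\alpha(\psi)}\varepsilon-\frac{1+\sin2\psi}{2\sqrt2}.$$
This function changes sign, and its zeros have $\tau=N(0)+o(1)$. In that range, (9) gives
$$F'=\sqrt2\cos^2\psi-\frac{\cos2\psi}{\sqrt2}+o(1)=\frac1{\sqrt2}+o(1).$$
So $F$ has a unique zero $\Theta(\varepsilon)$, which is analytic in $\varepsilon$.

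Replace $\varepsilon$ by $\nu\varepsilon$. By Lemma 7, the integral in (7) and Hurwitz's theorem, $\alpha-\rho_*(\nu\tau)\to0$ holomorphically in $\nu$. At $\psi=\Theta$, therefore,
$$\varepsilon\,\partial_\varepsilon\alpha\to N(0)\,\rho_*'(N(0))=-\pi N(0)/\sqrt2 .$$
Since $\partial F/\partial(1/\varepsilon)=\alpha-\varepsilon\partial_\varepsilon\alpha$, we get $d\Theta/d(1/\varepsilon)\to-\pi N(0)$. Define $\Phi=-\Theta-\pi/4$.

At a minimizer of $h$ with $Y=0$ and $|X|\le1$, we have $\sin\chi=X$, and so $\xi\cdot e=(1+\sin2\psi)/(2\sqrt2)$. By (12), there
$$d_n=-k_0F(\psi-n\pi)+o(1)=-\frac{k_0}{\sqrt2}(\chi+\Phi-n\pi)+o(1).\tag{19}$$

**Existence of spurs.** Suppose $|\cos\Phi|\ge\eta$. By (19), all $d_n$ are bounded away from zero on a fixed neighborhood of $(\chi,X,Y)=(\pi/2,1,0)$. So a single index $n$ satisfies (11) there. For $(X,Y)$ near $(1,0)$, all global minimizers lie in this neighborhood, on which $\partial_\psi^4h_n>0$. Thus $Q_n$ is the unique minimizer over its state, and that state is a tip.

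**Location.** It suffices to consider sequences along which $\Phi$ converges modulo $\pi$. Put $X_*=\lim|\sin\Phi|<1$.

Near any compact part of the segment $Y=0$, $|X|<1$, the function $h$ has two wells, with opposite signs of $\cos\chi$. Minimize $h_n$ over $n$ and over each well separately. Since $\partial_Yh_n=-\cos\chi+o(1)$, the difference of the two minima is strictly monotone in $Y$. Its zero set is a continuous graph $Y=o(1)$ contained in $\Sigma$. By the stability in (T4), this graph continues to the two tips and stays near the segment. We obtain an arc of $\Sigma$ from tip to tip. By Theorem 2, it consists of the two spurs and the part of $\Gamma$ between the junctions, which contains $x_{\rm B}$.

A junction has at least three minimizers. It stays away from the tips by (T4), so both wells are nondegenerate there. Each $h_n$ then has at most one minimizer in each well. Two of the minimizers must therefore lie in the same well with different indices. By (11), (12) and (19), this forces $\chi+\Phi\to0$ modulo $\pi$, and hence $|X|\to X_*$. This proves part 1.

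**Density.** Since $d\Phi/d(1/\varepsilon)$ has a positive limit, the set of $1/\varepsilon$ with $|\cos\Phi|<\eta$ has upper density $O(\eta)$. Letting $\eta\to0$ proves part 2.

**Absence of spurs.** Fix a large $n$, and let $\varepsilon$ vary so that $\Phi+\pi/2-n\pi$ crosses $[-1,1]$. By (19), the continuous function $d_n(Q_n)$ changes sign. At a zero, (17) excludes $Q_n$ and $Q_{n+1}$, and (11) excludes all other indices. There is then no conjugate minimizer, and hence no spur. This proves part 3. ∎

**Proof of Corollary 4.** Interior points of the spurs lie off $\Gamma$ and have two minimizers. So $V$ is not differentiable there. At a junction there are at least three distinct minimizing costates. Each is a limit of $\nabla V$ along its own trajectory. The minimum of two $C^1$ functions has at most two such limits. Both conclusions pass from $V$ to $J^*$, because $E$ is smooth. ∎
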